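# On the value of imputation for supervised learning with missing values

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $d$ covariates may be missing, the best predictor consists of up to $2^d$ regression functions, one per pattern. Imputing a constant before learning is known to be consistent, but consistency does not say how many rows are needed, or how many a better imputation saves. We answer both questions. Suppose that a learner trained on $N$ complete rows has excess risk $\varepsilon$ on incomplete test rows. We show that multiple imputation, with the imputations weighted by their validation loss, reaches $2\varepsilon$ from $N(1+2\kappa/\varepsilon)$ incomplete rows, where $\kappa$ is the Kullback–Leibler error of the imputer. This holds for every learner, covariate distribution and missingness mechanism. The error $\kappa$ need not be small, and the number of patterns does not appear. Complete cases, even biased ones, can replace the imputer. For smooth submodels we prove matching lower bounds. In particular, with $K$ patterns and a constant chance that each row is complete, missing values multiply the sample size by a factor of order $1$ if they occur completely at random, $\min(K,1/\varepsilon)$ if they occur at random, and $K$ if they are informative. For Lipschitz submodels, one pass of multiplicative updates attains the factor $1/\varepsilon$. Neither the squared error nor the total variation error of an imputer can take the place of $\kappa$.

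## 1 Introduction

A predictor deployed on medical records, surveys or merged databases must accept rows in which some covariates are absent. It is usually trained on rows with the same defect. Josse et al. (2024) laid out the theory of this problem. They stressed that the Bayes predictor splits into one submodel per missing pattern. They also proved that, for values missing at random, a universally consistent learner reaches it after imputation by a constant. Le Morvan et al. (2021) extended this to all mechanisms and almost all imputations. With infinite data, neither the quality of the imputation nor the type of mechanism matters.

That limit is remote when most patterns are seen once or never. Josse et al. observe in simulations that a better imputation can save samples, and they leave the finite-sample theory open. Le Morvan and Varoquaux (2025) find on 19 data sets that large gains in the squared error of an imputation bring small gains in prediction. They ask whether random draws, multiple imputation or fidelity to the data distribution would matter more. Existing risk bounds do not settle this, because they either pay for each pattern or assume a structure that ties the patterns together.

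When values are missing at random, one tie is always present: all submodels are conditional expectations under a single distribution. One complete table of $N$ rows therefore trains all of them at once. We can take the unknown object to be the entries missing from that table, instead of a list of $2^d$ functions. An imputer is a prior on those entries, and validation rows of any pattern can correct it.

Section 2 fixes the setting and reviews earlier work. Section 3 describes three procedures built on this idea, and Section 4 contains the results. Theorem 1 bounds the cost of incomplete training data, for an arbitrary learner, in terms of the Kullback–Leibler error of the imputer. Theorem 2 does the same with biased complete cases in place of an imputer. Theorem 3 gives a polynomial-time version for local averaging rules. Theorem 4, the main result, shows that these costs are the minimax ones. To our knowledge, it is the first sharp relation between imputation quality and sample size in nonparametric prediction. It also gives data missing at random a rate of their own, strictly between those for completely random and for informative missingness. Proofs are in the appendices.

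## 2 Setting and earlier work

**Notation.** We write $[d]=\{1,\dots,d\}$, $x_S=(x_j)_{j\in S}$ and $a\wedge b=\min(a,b)$. The Kullback–Leibler divergence is denoted by $\mathrm{KL}$. Spaces are standard Borel, maps are measurable, and predictors take values in $[0,1]$.

### 2.1 Prediction with missing values

Let $(X,Y)$ have law $P$, with $X=(X_1,\dots,X_d)$ and $Y\in[0,1]$. The *pattern* $O\subset[d]$ is the random set of observed covariates, and $\widetilde X=(O,X_O)$ is the incomplete input. Training and test rows are independent copies of $(\widetilde X,Y)$. For the square loss, the Bayes predictor and the excess risk of a predictor $f$ are

$$
f^\star(\widetilde X)=\sum_{S\subset[d]}\mathbb E[Y\mid X_S,O=S]\,\mathbf 1_{O=S},
\qquad
\mathcal E(f)=\mathbb E\big(f(\widetilde X)-f^\star(\widetilde X)\big)^2 .
$$

The terms of the sum are the *Bayes submodels*. The next two assumptions are used only where stated.

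**Assumption 1 (Missing at random, MAR).** There are functions $q_S\ge0$, with $\sum_S q_S(x_S)=1$ for all $x$, such that $\mathbb P(O=S\mid X,Y)=q_S(X_S)$.

This is the condition of Rubin (1976), for a mechanism that does not see the response. Values are missing completely at random (MCAR) if the $q_S$ are constant. Under Assumption 1, the Bayes submodel of pattern $S$ is $f_S(X_S)=\mathbb E[Y\mid X_S]$. We call a mechanism *informative* when this identity fails.

**Assumption 2 (Positivity).** Almost surely, $\mathbb P(O=[d]\mid X,Y)\ge\pi>0$.

Neither assumption asks the mechanism to be known, smooth or monotone.

### 2.2 The complete-data benchmark

A *complete-data learner* maps a table $T$ of $N$ complete rows to a predictor $\mathcal A_T$ that accepts incomplete inputs. Its learning curve is

$$
r(N)=\mathbb E\,\mathcal E(\mathcal A_T),\qquad T\sim P^{\otimes N}.
$$

This is the risk we would have if values were missing at test time only.

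The main example is the method of reduced models (Saar-Tsechansky and Provost, 2007). Given a test row of pattern $S$, it keeps the columns $S$ of $T$ and fits any regression estimate $\hat f_S$ to them. Under Assumption 1, $r(N)=\sum_S\mathbb E[q_S(X_S)(\hat f_S-f_S)^2(X_S)]$. Hence

$$
r(N)\le\max_S\,\sup_{x}\,\mathbb E\big(\hat f_S(x_S)-f_S(x_S)\big)^2. \tag{1}
$$

If in addition $q_S\le\Gamma\,\mathbb P(O=S)$ for all $S$, as holds with $\Gamma=1$ under MCAR, then

$$
r(N)\le\Gamma\max_S\,\mathbb E\|\hat f_S-f_S\|_{L^2(P)}^2. \tag{2}
$$

The maxima run over the patterns that occur. So with complete training data, the number of patterns costs nothing. The question is how much of this survives when the training data are incomplete too.

### 2.3 What is known at finite sample size

Ayme et al. (2022) study linear submodels. They obtain an excess risk of order $2^dd/n$ up to logarithms, refine it using the distribution of the patterns, and prove minimax lower bounds. Ma et al. (2025) allow smooth submodels and any mechanism. They assume that the patterns fall into groups with a common Bayes function, and their minimax rate pays for each group. Sell et al. (2024) tie the patterns together through a sparse ANOVA decomposition, and Stempfle et al. (2023) through shared coefficients. Ayme et al. (2023) bound the bias of zero imputation in high-dimensional linear models.

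Likelihood methods follow another route. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtain rates of complete-data order for density estimation under general MAR with positivity. These results need a model for the whole joint density. Ours need no correct model for the covariates or for the mechanism.

Our tools come from learning theory. Exponential weighting and its oracle inequality are classical (Catoni, 2004; Juditsky et al., 2008). Hopkins et al. (2022) run a learner on many candidate data sets and then validate. Charikar et al. (2017) use a few trusted points to exploit data that contain a hidden clean subsample. Blum et al. (2013) answer many queries with one small table, and Hardt and Rothblum (2010) do so with multiplicative weights on rows. Our lower bound under MAR hides a selection bias behind an irregular mechanism, an idea due to Robins and Ritov (1997).

## 3 Learning procedures that reweight completed data

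Each procedure splits the training rows in two. The first part produces complete rows. The second part consists of $n$ validation rows $(\widetilde X_t,Y_t)$, which stay incomplete.

### 3.1 Weighted multiple imputation

Let $\mathcal D$ consist of $N$ incomplete rows, with their responses. An *imputer* is a conditional law $\Pi(\cdot\mid\mathcal D)$ on completed tables. It may use the responses, and it may be fitted on $\mathcal D$ or on independent data. Let $\nu(\cdot\mid\mathcal D)$ be the conditional law of the true table. The *error* of the imputer is

$$
\kappa=\frac1N\,\mathbb E\,\mathrm{KL}\big(\nu(\cdot\mid\mathcal D)\,\|\,\Pi(\cdot\mid\mathcal D)\big).
$$

This is its excess log-loss, per row, on the missing entries. An imputer is *row-wise* if it completes the rows independently by a fixed rule. In that case $\kappa$ does not depend on $N$.

Multiple imputation (Rubin, 1987) gives all completed tables equal weight. We weight them by the validation loss of the predictors they produce:

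$$
\Pi_t(dT)\propto\exp\Big\{-\frac12\sum_{i=1}^t\big(Y_i-\mathcal A_T(\widetilde X_i)\big)^2\Big\}\Pi(dT),
\qquad
\hat f=\frac1{n+1}\sum_{t=0}^n\int\mathcal A_T\,\Pi_t(dT). \tag{3}
$$

For $n=0$, this is ordinary multiple imputation with infinitely many draws. The imputer is never applied to a test row, so its use of the response causes no mismatch at test time.

### 3.2 Weighted complete cases

Under Assumption 2, take $\lceil2N/\pi\rceil$ rows. Let $\Pi$ be uniform on the tables formed by $N$ of their complete cases, kept in their original order, and apply (3). If there are fewer than $N$ complete cases, predict $1/2$.

### 3.3 A one-pass version for local averaging

Formula (3) averages over a very large set of tables. For local averaging rules, it is enough to weight single rows.

Turn each of $N$ rows into a *donor* $(X_i',Y_i')$, in one of two ways. Either complete every row once with a row-wise imputer, or keep the complete cases and replace the other rows by blanks. Let $W(\tilde x,x')\ge0$ be a fixed similarity between an incomplete input and a donor, equal to zero for blanks. For example, $W$ may be a multiple of the indicator that $x'_S$ and $x_S$ lie in the same cell, where $S$ is the pattern of $\tilde x$.

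Start from $w_{i,1}=1/N$. For $t=1,\dots,n$, set

$$
g_t(\tilde x)=\frac{\sum_i w_{i,t}W(\tilde x,X_i')Y_i'}{\sum_i w_{i,t}W(\tilde x,X_i')},
$$

$$
w_{i,t+1}=w_{i,t}\Big[1+\eta\,W(\widetilde X_t,X_i')\big(Y_t-g_t(\widetilde X_t)\big)\big(Y_i'-g_t(\widetilde X_t)\big)\Big], \tag{4}
$$

with $0/0=1/2$. The output is $\hat f=n^{-1}\sum_t g_t$.

A nearby donor gains weight when its response lies on the same side of the prediction as the true response. The weights are shared by all patterns, and training takes $nN$ evaluations of $W$. The update has the multiplicative form studied by Cesa-Bianchi et al. (2007). Weights on imputed rows also appear in fractional imputation (Kim, 2011), where they come from a parametric likelihood.

## 4 The sample cost of missing values

### 4.1 An imputation costs its Kullback–Leibler error

**Theorem 1.** *For every law of $(X,Y,O)$, every complete-data learner and every imputer with error $\kappa$, weighted multiple imputation satisfies*

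$$
\mathbb E\,\mathcal E(\hat f)\le r(N)+\frac{2\kappa N}{n+1}.
$$

*In particular, if $r(N)\le\varepsilon$, then $N(1+2\kappa/\varepsilon)$ incomplete rows suffice for excess risk $2\varepsilon$.*

The proof is in Appendix A.2. By (1) and (2), the theorem converts a guarantee for a single regression into one for all patterns. Suppose for instance that each submodel can be learned at rate $k/N$, under MCAR, and that the imputer is row-wise. Then $2n$ rows give an excess risk of order $k/n+\sqrt{k\kappa/n}$, even if no pattern occurs twice.

The weights are essential, as the simplest case shows.

**Example 1.** Let $X_1=Y$ be a fair coin, missing completely at random with probability $1/2$. Impute by an independent fair coin, so that $\kappa=\frac12\log2$. Let the reduced models be empirical conditional means. Ordinary multiple imputation predicts $3/4$ in the limit when $X_1=1$, and its excess risk tends to $1/32$. With weights, the excess risk is $O(1/N+N/n)$.

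**Crude imputers.** If each covariate has at most $a$ levels, uniform draws give $\kappa\le\bar m\log a$, where $\bar m$ is the mean number of missing entries per row. The factor in Theorem 1 is then linear in $\bar m$, although there may be $2^d$ patterns.

**Misspecified joint models.** Under MAR, imputing from the conditional laws of a joint model $Q$ gives $\kappa\le\mathrm{KL}(P\|Q)$. To see this, apply the mechanism to both $P$ and $Q$ and use the chain rule. A Gaussian imputer on non-Gaussian data therefore costs samples but leaves no limiting bias, provided this divergence is finite and $N/n\to0$.

**Imputing without the response.** Let a row-wise imputer ignore $Y$, and let $\kappa_X$ be its error for the law of the missing entries given $\widetilde X$ alone. Then $\kappa=\kappa_X+I(X;Y\mid\widetilde X)$, where $I$ is conditional mutual information. For binary $Y$ this is at most $\kappa_X+\log2$. A good imputer trained on unlabelled data thus removes the dependence on the number of patterns.

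**Unknown error.** For a row-wise imputer and $N_0$ available rows, let the prior in (3) first draw $N$ uniformly in $[N_0]$. The same proof gives the bound $\min_{N\le N_0}\{r(N)+2(\kappa N+\log N_0)/(n+1)\}$. Neither $\kappa$ nor $r$ has to be known.

### 4.2 Biased complete cases can replace the imputer

**Theorem 2.** *Under Assumption 2, for every complete-data learner, the procedure of Section 3.2 satisfies*

$$
\mathbb E\,\mathcal E(\hat f)\le r(N)+e^{-N/4}+\frac{2N\log(3e/\pi)}{n+1}.
$$

The proof is in Appendix A.3. Complete cases act as an imputer with error $\log(3e/\pi)$. Their selection probabilities are never estimated.

### 4.3 Local averaging pays the same price in polynomial time

Let $Q$ be the law of a donor, and let $(X^\circ,Y^\circ)\sim P$ be independent of $\widetilde X$. Define

$$
D(\tilde x)=\mathbb E\,W(\tilde x,X^\circ),\qquad
\bar f(\tilde x)=\frac{\mathbb E[W(\tilde x,X^\circ)Y^\circ]}{D(\tilde x)},\qquad
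B^2=\mathbb E\big[D(\widetilde X)(\bar f-f^\star)^2(\widetilde X)\big].
$$

Thus $B^2$ is the squared bias that the rule would have on complete data.

**Theorem 3.** *Suppose that $P\le Q/\pi$ and $\mathrm{KL}(P\|Q)\le\kappa$, with $\kappa>0$. Suppose also that $D\ge1$, $W\le V$ and $\mathbb E\,W(\widetilde X,X^\circ)^2\le V$. If $n\ge4\kappa V$ and $\eta=\sqrt{\kappa/(nV)}$, then procedure (4) satisfies*

$$
\mathbb E\,\mathcal E(\hat f)\le2B^2+\frac{2V}{\pi N}+4\sqrt{\frac{\kappa V}{n}} .
$$

The proof is in Appendix A.4. For complete cases, Assumption 2 gives both conditions on $Q$, with $\kappa=\log(1/\pi)$. For imputed donors, $\mathrm{KL}(P\|Q)$ is at most the error of the imputer, by data processing. The bound is the usual sum of squared bias and variance, plus the square root of a variance term.

### 4.4 These costs cannot be lowered

Fix $\beta>0$ and an integer $s\ge1$, and put $\ell=\lceil\beta\rceil-1$. Let $\mathcal H^\beta$ be the set of functions from $[0,1]^s$ to $[0,1]$ whose derivatives up to order $\ell$ are bounded by one, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant one. Let $\mathcal S$ be a known family of $K\ge2$ subsets of $[d]$, each of size $s$.

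**Assumption 3 (Smooth submodels).** We have $X\in[0,1]^d$ and $O\in\mathcal S\cup\{[d]\}$. For each $S\in\mathcal S$, the vector $X_S$ has a density with values in $[1/2,2]$, and both $f_S$ and the Bayes submodel of $S$ have versions in $\mathcal H^\beta$.

Nothing is assumed about the regression on complete rows. In Sections 4.4 and 4.5 we therefore count the loss on incomplete rows only. Theorems 1–3 hold for this loss too (see Appendix A).

For a class of problems, let $n^\star(\varepsilon)$ be the least number of rows with which some procedure has expected excess risk at most $\varepsilon$ throughout the class. A single regression in $\mathcal H^\beta$ needs of order

$$
N_\varepsilon=\varepsilon^{-(2\beta+s)/(2\beta)}
$$

rows. We consider four classes, all under Assumption 3, and give each an *effective number of patterns*.

| | Class | $K_{\rm eff}$ |
|---|---|---|
| (a) | MCAR, with Assumption 2 | $K\wedge\dfrac1\pi$ |
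| (b) | MAR, with Assumption 2 | $K\wedge\Big(\dfrac1\pi+\dfrac{\log(1/\pi)}{\varepsilon}\Big)$ |
| (c) | MAR, and a row-wise imputer with error at most $\kappa$ is supplied | $K\wedge\Big(1+\dfrac\kappa\varepsilon\Big)$ |
| (d) | Any mechanism, Assumption 2 with $\pi=1/4$, and an exact imputer is supplied | $K$ |

**Theorem 4.** *There are $c,C,\varepsilon_0>0$, depending only on $\beta$ and $s$, such that the following holds in each of the four classes, for all $\varepsilon\le\varepsilon_0$, $\pi\le1/4$ and $\kappa\ge0$.*

1. *For every family $\mathcal S$, we have $n^\star(\varepsilon)\le C\,K_{\rm eff}\,N_\varepsilon$.*
2. *If $\pi=1/4$ and $\kappa\le1$, then for every family $\mathcal S$ we have $n^\star(\varepsilon)\ge c\,K_{\rm eff}\,N_\varepsilon$.*
3. *The same lower bound holds for all $\pi$ and $\kappa$ if $\mathcal S$ contains at least $K_{\rm eff}$ pairwise disjoint sets.*

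*The lower bound for (c) already holds under MCAR.*

The proof is in Appendices A.5 and B.

**Three mechanisms, three rates.** Take $\pi=1/4$, any family $\mathcal S$, and $n$ rows in total. The minimax excess risk is of order

$$
\underbrace{n^{-\frac{2\beta}{2\beta+s}}}_{\text{MCAR}},\qquad
\underbrace{\Big(\frac Kn\Big)^{\frac{2\beta}{2\beta+s}}\wedge\, n^{-\frac{2\beta}{4\beta+s}}}_{\text{MAR}},\qquad
\underbrace{\Big(\frac Kn\Big)^{\frac{2\beta}{2\beta+s}}\wedge1}_{\text{informative}} .
$$

Under MAR, as long as $K\le1/\varepsilon$, fitting each pattern on its own rows is minimax optimal, although a quarter of the rows are complete. Beyond that point, further patterns cost nothing. Class (d) does not contradict Theorem 1: a complete table carries no information on how the pattern depends on $Y$, so $r(N)$ need not vanish.

**When imputation matters.** In class (c), the sample size is proportional to $\kappa$ in the range $\varepsilon\le\kappa\le K\varepsilon$. Below that range, a better imputer changes only constants. Above it, the imputer gives no gain in the worst case. For fixed $K$ and $\kappa>0$, the last regime takes over as $\varepsilon\to0$. This agrees with the asymptotic irrelevance of imputation found by Josse et al. (2024).

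**Scarce complete cases.** If $\pi\log(1/\pi)\le\varepsilon$, lines (a) and (b) agree up to a factor of two. A small biased set of complete cases is then worth as much as an unbiased one.

**Computation.** Let $\beta\le1$, and cut each axis into $H$ intervals. Take $W=2H^s$ when $x_S$ and $x'_S$ share a cell, and $W=0$ otherwise. Then $1\le D\le4$ and $B^2\le CH^{-2\beta}$, and we may take $V=8H^s$. With $H$ of order $\varepsilon^{-1/(2\beta)}$, Theorem 3 reaches risk $\varepsilon$ using $N$ of order $N_\varepsilon/\pi$ and $n$ of order $N_\varepsilon\log(1/\pi)/\varepsilon$. So procedure (4) attains the second term in line (b).

**Prediction without inference.** In class (b), no estimator of a given $f_S$ is uniformly consistent in $L^2(P)$ (Appendix B.4). This is the phenomenon of Robins and Ritov (1997). Prediction nevertheless succeeds at a polynomial rate, because it needs the submodels only on average over the patterns that occur.

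**Large patterns.** The restriction $|S|=s$ serves only to make each submodel learnable. The upper bounds and their proofs are unchanged if $X_S$ is replaced in Assumption 3 by $s$ known summaries of $X_S$ that determine the submodel. Then $K$ may be as large as $2^d-1$.

### 4.5 Squared error and total variation do not measure the value of an imputer

**Proposition 1.** *Let the sets in $\mathcal S$ be pairwise disjoint, and let $0<\tau\le1/2$. Consider MCAR problems satisfying Assumption 3. Supply the learner with the exact conditional means of all missing entries given $(\widetilde X,Y)$. Supply it also with a row-wise imputer that is within total variation distance $2\tau$ of the true conditional law on every row. Then $n^\star(\varepsilon)\ge cKN_\varepsilon$ for all $\varepsilon\le c\tau^2$, where $c>0$ depends only on $\beta$ and $s$.*

The proof is in Appendix B.5. An imputation that is optimal in squared error can leave the full factor $K$ in place. So can an imputer with a small fixed error in total variation, and hence in any Wasserstein distance for a bounded cost. By contrast, any fixed value of $\kappa$, however large, gives a sample size free of $K$.

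## 5 Discussion and conclusion

The $2^d$ submodels of prediction with missing values need not be paid for one by one. The results suggest the following.

- To judge an imputer for prediction, look at its log-loss on the missing entries. Its excess log-loss controls the sample size, whereas its squared error gives no such guarantee (Theorems 1 and 4, Proposition 1).
- Weight multiple imputations by their validation loss. A wrong imputation model then costs samples instead of causing a lasting bias (Theorem 1, Example 1).
- Keep the complete cases even when they are not representative. One set of weights, learned from the incomplete rows, corrects them on average over the patterns (Theorems 2 and 3).
- When missingness is informative, even an exact imputer cannot share information across patterns. Some structure on the submodels is then needed (Theorem 4).

These are worst-case statements, and we report no experiments. On a particular distribution, a deterministic imputation may do very well although its error $\kappa$ is infinite. The procedures in Theorems 1 and 2 are not computationally efficient. Theorem 3 is efficient, but it needs a local averaging rule and a bounded density ratio. Whether other learners can reach the same sample size in polynomial time remains open.

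## A Proofs of the upper bounds

When the loss is counted only on a family $\mathcal S$ of patterns, multiply every loss and prediction error below by $\mathbf 1_{O\in\mathcal S}$. In Theorem 3, set $W=0$ on the other patterns and require $D\ge1$ only on $\mathcal S$. The proofs are otherwise unchanged.

### A.1 Exponential weighting

The following lemma is classical (Catoni, 2004; Juditsky et al., 2008). We include its proof for completeness.

**Lemma 1.** *Let $(\mathcal A_T)$ be any family of predictors, let $\Pi$ be a fixed prior on its index set, and define $\hat f$ by (3). For every probability measure $\nu$,*

$$
\mathbb E\,\mathcal E(\hat f)\le\int\mathcal E(\mathcal A_T)\,\nu(dT)+\frac{2\,\mathrm{KL}(\nu\|\Pi)}{n+1}.
$$

*Proof.* Add an independent row with index $n+1$. Write $L_t(f)=(Y_t-f(\widetilde X_t))^2$ and $h_t=\int\mathcal A_T\,\Pi_t(dT)$. For $y\in[0,1]$, the map $a\mapsto e^{-(y-a)^2/2}$ is concave on $[0,1]$. Hence

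$$
L_{t+1}(h_t)\le-2\log\int e^{-L_{t+1}(\mathcal A_T)/2}\,\Pi_t(dT).
$$

The right-hand sides telescope. The variational formula for $\mathrm{KL}$ then gives

$$
\sum_{t=0}^nL_{t+1}(h_t)\le-2\log\int e^{-\frac12\sum_{t=1}^{n+1}L_t(\mathcal A_T)}\,\Pi(dT)\le\int\sum_{t=1}^{n+1}L_t(\mathcal A_T)\,\nu(dT)+2\,\mathrm{KL}(\nu\|\Pi).
$$

Take expectations, using that $h_t$ is independent of row $t+1$. Divide by $n+1$, subtract the Bayes risk, and use the convexity of $\mathcal E$. ∎

### A.2 Proof of Theorem 1

Condition on $\mathcal D$, which is independent of the validation rows. Apply Lemma 1 with the prior $\Pi(\cdot\mid\mathcal D)$ and with $\nu=\nu(\cdot\mid\mathcal D)$, and then average over $\mathcal D$. A table drawn from $\nu(\cdot\mid\mathcal D)$ has unconditional law $P^{\otimes N}$, whatever the mechanism. So the first term averages to $r(N)$. The divergence averages to $N\kappa$ by definition. For the last claim, take $n=\lfloor2\kappa N/\varepsilon\rfloor$. ∎

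### A.3 Proof of Theorem 2

Let $N_1=\lceil2N/\pi\rceil\le3N/\pi$, and write $q(x,y)=\mathbb P(O=[d]\mid X=x,Y=y)$. For the analysis only, mark each complete case among the $N_1$ rows independently, with probability $\pi/q(X_i,Y_i)$. Given its values, each row is then marked with probability exactly $\pi$. The marks are therefore independent of the values.

The number of marks is binomial with mean at least $2N$. By Chernoff's bound, it is less than $N$ with probability at most $e^{-N/4}$. On that event, bound the excess risk by one.

Conditionally on the opposite event, the first $N$ marked rows form a table $T$ of law $P^{\otimes N}$. Its prior mass is at least $\binom{N_1}{N}^{-1}\ge(3e/\pi)^{-N}$. Apply Lemma 1 conditionally on the $N_1$ rows and their marks, with $\nu$ the point mass at $T$, and average. ∎

### A.4 Proof of Theorem 3

Write (4) as $w_{i,t+1}=w_{i,t}(1+\eta a_{i,t})$. We have $|a_{i,t}|\le W(\widetilde X_t,X'_i)\le V$ and $\eta V\le1/2$, so the weights stay positive. The definition of $g_t$ gives $\sum_iw_{i,t}a_{i,t}=0$, so they always sum to one.

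Let $\rho=dP/dQ\le1/\pi$, and define the ideal weights $u_i=\rho(X_i',Y_i')/N$.

*Upper bound on $\sum_{t,i}u_ia_{i,t}$.* Use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and then $u\log(w/u)\le w-u$:

$$
\sum_{t,i}u_i(\eta a_{i,t}-\eta^2a_{i,t}^2)\le\sum_iu_i\log(Nw_{i,n+1})\le\sum_iu_i\log(Nu_i)+1-\sum_iu_i .
$$

The right-hand side has expectation $\mathrm{KL}(P\|Q)\le\kappa$. Moreover, $\mathbb E\sum_iu_ia_{i,t}^2\le\mathbb E\,W(\widetilde X,X^\circ)^2\le V$. Therefore

$$
\frac1n\sum_t\mathbb E\sum_iu_ia_{i,t}\le\frac\kappa{\eta n}+\eta V=2\sqrt{\frac{\kappa V}n}. \tag{5}
$$

*Lower bound.* For $z\in[0,1]$, let

$$
\xi_z(\tilde x)=\sum_iu_iW(\tilde x,X_i')(Y_i'-z)-D(\tilde x)\big(\bar f(\tilde x)-z\big).
$$

For fixed $z$ and $\tilde x$, this is a centred average of $N$ independent terms. Its variance is at most $\mathbb E[W(\tilde x,X^\circ)^2(Y^\circ-z)^2]/(\pi N)$. Since $\xi_z$ is affine in $z$, and $y^2+(1-y)^2\le1$ on $[0,1]$,

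$$
\mathbb E\sup_{z\in[0,1]}\xi_z(\widetilde X_t)^2\le\mathbb E\big[\xi_0(\widetilde X_t)^2+\xi_1(\widetilde X_t)^2\big]\le\frac V{\pi N}.
$$

Put $\Delta=f^\star-g_t$, and evaluate all functions at $\widetilde X_t$. Given $\widetilde X_t$, the donors and the earlier rows, $Y_t$ has mean $f^\star(\widetilde X_t)$. Hence

$$
\begin{aligned}
\mathbb E\sum_iu_ia_{i,t}
&=\mathbb E\big[D\Delta^2+D\Delta(\bar f-f^\star)+\Delta\,\xi_{g_t}\big]\\
&\ge\mathbb E\big[\tfrac34D\Delta^2-D(\bar f-f^\star)^2-\tfrac14\Delta^2-\xi_{g_t}^2\big]\\
&\ge\tfrac12\,\mathbb E\,\mathcal E(g_t)-B^2-\frac V{\pi N},
\end{aligned}
$$

where the last step uses $D\ge1$. Combine this with (5) and the convexity of $\mathcal E$. ∎

### A.5 Proof of the upper bounds in Theorem 4

From here on, constants depend only on $\beta$ and $s$.

*The bound $CKN_\varepsilon$.* The class $\mathcal H^\beta$ has a net of radius $\sqrt{\varepsilon/2}$ in the uniform norm with log-cardinality at most $C\varepsilon^{-s/(2\beta)}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Apply Lemma 1 with the uniform prior on the product of $K$ such nets. The excess risk is at most $\varepsilon/2+CK\varepsilon^{-s/(2\beta)}/n$, in all four classes.

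*The complete-data learner.* We use reduced models fitted by piecewise polynomials, and recall the standard pointwise bound. Cut $[0,1]^s$ into $H^s$ cubes. On each cube, fit a polynomial of degree $\ell$ by least squares, and clip the result to $[0,1]$.

Fix a cube. Let $\phi$ be an orthonormal basis of these polynomials on $[0,1]^s$, carried to the cube by the affine change of variable and set to zero outside it. By Taylor's theorem, $|f_S-\vartheta^\top\phi|\le CH^{-\beta}$ on the cube for some $\vartheta$. With $\phi_i=\phi(X_{i,S})$, put

$$
\hat\Sigma=\frac{H^s}N\sum_i\phi_i\phi_i^\top,\qquad
\hat v=\frac{H^s}N\sum_i\phi_i(Y_i-\vartheta^\top\phi_i).
$$

The density bounds give

$$
\mathbb E\hat\Sigma\succeq I/2,\qquad
\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|^2\le \frac{CH^s}N,\qquad
\mathbb E\|\hat v\|^2\le C\Big(H^{-2\beta}+\frac{H^s}N\Big).
$$

By Chebyshev's inequality, $\hat\Sigma\succeq I/4$ except with probability $CH^s/N$. When this holds, the fitted coefficients are within $4\|\hat v\|$ of $\vartheta$. Otherwise the clipped error is at most one. The pointwise risk is thus at most $C(H^{-2\beta}+H^s/N)$.

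Optimizing $H$ and using (1), we get $r(N)\le CN^{-2\beta/(2\beta+s)}$ under every MAR mechanism. Choose $N$ of order $N_\varepsilon$ such that $r(N)\le\varepsilon/3$ and $e^{-N/4}\le\varepsilon/3$.

*Conclusion.* In class (a), $\lceil2N/\pi\rceil$ rows contain $N$ complete cases except with probability $e^{-N/4}$, and these have law $P^{\otimes N}$. Train the learner on them. In class (b), apply Theorem 2 with $n=\lfloor6N\log(3e/\pi)/\varepsilon\rfloor$. In class (c), apply Theorem 1 with $n=\lfloor3\kappa N/\varepsilon\rfloor$. ∎

## B Proofs of the lower bounds

Throughout, $Y\in\{0,1\}$ and $\sigma=2Y-1$. Densities are taken with respect to Lebesgue measure for the covariates and the uniform law for $Y$. The law of an observed row is described by one sub-probability density per pattern.

### B.1 Many separate regression problems

Fix a nonzero smooth function $b$, compactly supported in $(0,1)$, such that

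$$
|b|\le1,\qquad b(1-u)=-b(u),\qquad\int ub(u)\,du=0 .
$$

A multiple of the third derivative of a symmetric bump will do. Put $\gamma=(\int b^2)^s$ and $\delta^2=32\varepsilon/\gamma$.

For an integer $H$, write $Hx_j=k_j+u_j$, with $k_j$ an integer and $u_j\in[0,1)$, and set $b_j=b(u_j)$. Under Lebesgue measure, all the $k_j$ and $u_j$ are independent.

Let $\mathcal G\subset\mathcal S$ have $J$ elements. Let $\omega$ assign a sign to each pair $(S,k_S)$ with $S\in\mathcal G$, and define

$$
\theta_S(x_S)=\delta\,\omega_{S,k_S}\prod_{j\in S}b_j .
$$

The derivatives of $\theta_S$ of order $m\le\ell+1$ are bounded by $C\delta H^m$. So $(1+\theta_S)/2\in\mathcal H^\beta$ for $H=\lfloor(c_0/\delta)^{1/\beta}\rfloor$, with $c_0$ small enough. Set

$$
J_0=\lfloor(3e^s\delta)^{-2}\rfloor .
$$

Take $\varepsilon_0$ so small that $H\ge1$ and $J_0\ge1$. Then $\delta\le1/2$, $J_0$ is of order $1/\varepsilon$, and $H^s/\delta^2$ is of order $N_\varepsilon$.

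The next lemma is Assouad's argument (see Tsybakov, 2009).

**Lemma 2.** *Let $R_\omega$ be laws of an observed row with density $\lambda(1+\sigma\theta_S)/J$ on each pattern $S\in\mathcal G$, where $\lambda\in[1/2,1]$. Suppose that, whenever $\omega$ and $\omega'$ differ in one sign, the patterns outside $\mathcal G$ contribute at most $8\delta^2H^{-s}/J$ to $\chi^2(R_\omega\|R_{\omega'})$. Define*

$$
\mathcal L_\omega(f)=\frac1{2J}\sum_{S\in\mathcal G}\int\Big(f(S,x_S)-\frac{1+\theta_S(x_S)}2\Big)^2dx_S .
$$

*If $n\le JH^s/(32\delta^2)$, then every procedure using $n$ rows has $\mathbb E_\omega\mathcal L_\omega(\hat f)\ge2\varepsilon$ for some $\omega$.*

Since $\mathcal L_\omega\le\mathcal E$, any class that contains such laws has $n^\star(\varepsilon)\ge cJN_\varepsilon$.

*Proof.* Flip one sign, belonging to a pattern $S$. That pattern contributes at most $(\lambda/J)\,4\delta^2H^{-s}/(1-\delta)\le8\delta^2H^{-s}/J$ to $\chi^2$. The Kullback–Leibler divergence between the two samples is thus at most $16n\delta^2H^{-s}/J\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

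On the affected cube, the two targets are at squared $L^2$ distance $\gamma\delta^2H^{-s}$. The squared distances from any function to the two targets sum to at least half of this. So the two expected squared errors on the cube average at least $\gamma\delta^2H^{-s}/8$.

Average over $\omega$, sum over the $JH^s$ cubes, and divide by $2J$. The result is $\gamma\delta^2/16=2\varepsilon$. ∎

### B.2 One bounded density can carry of order $1/\varepsilon$ signals

The sum of the $\theta_S$ may be as large as $J\delta$. We replace it by a function that has the same marginals and size of order $\sqrt J\delta$. The argument is the classical duality for lacunary sets (Rudin, 1960).

We use hypercontractivity in the following form (O'Donnell, 2014, Theorem 9.22): every polynomial $g$ of degree at most $s$ on a discrete cube $\{-1,1\}^m$, with the uniform measure, satisfies $\|g\|_2\le e^s\|g\|_1$.

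**Lemma 3.** *Split $\mathcal G$ into at most $L$ groups of at most $J_0$ sets each, and suppose that different groups involve disjoint variables. For each $\omega$ there is a density $p_\omega$ of $(X,Y)$ of the form*

$$
p_\omega=1+\sigma\sum_{S\in\mathcal G}\theta_S+\sum_{|U|>s}a_U(k,\sigma)\prod_{j\in U}b_j , \tag{6}
$$

*such that $(2/3)^L\le p_\omega\le(4/3)^L$ and $\int p_\omega\log p_\omega\le e^{2s}J\delta^2$.*

*Proof.* Fix a group $\mathcal G'$ and a value of $k=(k_j)$. Work on the discrete cube indexed by the variables of the group, and let $\hat g(S)$ denote Fourier coefficients. On polynomials of degree at most $s$, consider the linear form

$$
g\mapsto\delta\sum_{S\in\mathcal G'}\omega_{S,k_S}\,\hat g(S).
$$

By Cauchy–Schwarz and hypercontractivity, it is bounded by $e^s\delta|\mathcal G'|^{1/2}\|g\|_1$. By the Hahn–Banach theorem, it is represented by a function $F_k$ with

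$$
\|F_k\|_\infty\le e^s\delta|\mathcal G'|^{1/2}\le1/3 .
$$

The coefficients of $F_k$ of degree at most $s$ equal $\delta\omega_{S,k_S}$ for $S\in\mathcal G'$ and vanish otherwise. The multilinear extension of $F_k$ obeys the same bound on the solid cube. Evaluate it at $(b_j)$, with $k=k(x)$, to obtain a function $F_{\mathcal G'}(x)$ of integral zero.

Set $p_\omega=\prod_{\mathcal G'}(1+\sigma F_{\mathcal G'})$. The pointwise bounds follow. The groups have disjoint variables, so products of several $F_{\mathcal G'}$ are multilinear in the $b_j$, with all terms of degree at least $2s$. This gives (6). Finally, $\sigma$ is uniform and the groups are independent given $\sigma$, so

$$
\int p_\omega\log p_\omega=\sum_{\mathcal G'}\int(1+\sigma F_{\mathcal G'})\log(1+\sigma F_{\mathcal G'})\le\sum_{\mathcal G'}\int F_{\mathcal G'}^2\le e^{2s}J\delta^2. \qquad ∎
$$

Integration over $u_j$ removes every term of (6) that contains $b_j$. So for any set $S$ of size $s$, the density of $(X_S,Y)$ is

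$$
1+\sigma\theta_S\ \text{ if } S\in\mathcal G,\qquad 1\ \text{ otherwise}. \tag{7}
$$

Any density with these marginals satisfies Assumption 3 under any MAR mechanism supported on $\mathcal S\cup\{[d]\}$.

### B.3 Proof of the lower bounds in Theorem 4 for (a), (c) and (d)

For part 3 of the theorem, we work inside a largest subfamily of disjoint sets, and $K$ now denotes its size. This leaves $K_{\rm eff}$ unchanged. By (7), the discarded sets satisfy Assumption 3.

*Class (a).* Take $J=1$ for part 2, and $J=K\wedge\lfloor1/\pi\rfloor$ for part 3. Use the density $\prod_{S\in\mathcal G}(1+\sigma\theta_S)$, which satisfies (7). Make each row complete with probability $\pi$, and otherwise draw its pattern uniformly from $\mathcal G$. Complete rows contribute at most $8\pi\delta^2H^{-s}\le8\delta^2H^{-s}/J$ to $\chi^2$. Lemma 2 applies with $\lambda=1-\pi$.

*Class (c).* Draw the pattern uniformly from $\mathcal G$. Supply the uniform imputer, which does not depend on $\omega$.

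If $\kappa<(3e^s\delta)^2$, then $K_{\rm eff}\le C$. Take $J=1$ and the density $1+\sigma\theta_S$, for which the imputer is exact.

Otherwise take $J=K\wedge\lfloor\kappa/(3e^s\delta)^2\rfloor$ and the density of Lemma 3. If $\kappa\le1$, then $J\le J_0$, so one group suffices and the family may be arbitrary. If the sets are disjoint, any grouping is allowed. By the chain rule, the error of the imputer is at most $\int p_\omega\log p_\omega\le\kappa$.

In both cases $J\ge cK_{\rm eff}$, and Lemma 2 applies with $\lambda=1$.

*Class (d).* Take $\mathcal G=\mathcal S$, and let $(X,Y)$ be uniform. Set

$$
\mathbb P(O=S\mid X,Y)=\frac{1+\sigma\theta_S}{2K},\qquad
\mathbb P(O=[d]\mid X,Y)=\frac12-\frac\sigma{2K}\sum_S\theta_S\ge\frac14 .
$$

Then $f_S=1/2$, the Bayes submodels are $(1+\theta_S)/2$, and the uniform imputer is exact. Complete rows contribute at most $4\delta^2H^{-s}/K^2$ to $\chi^2$. Lemma 2 applies with $J=K$ and $\lambda=1/2$. ∎

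### B.4 Proof of the lower bound in Theorem 4 for (b)

Class (b) contains class (a). It remains to obtain the factor $K\wedge(\log(1/\pi)/\varepsilon)$. We construct MAR problems in which the complete cases reveal nothing about $\omega$.

Reserve a set $S_0\in\mathcal S$. Put

$$
L=\lfloor\log_2(1/\pi)\rfloor-1\ge1,\qquad J=(K-1)\wedge LJ_0 .
$$

Choose $\mathcal G\subset\mathcal S\setminus\{S_0\}$ of size $J$, and let $p=p_\omega$ be given by Lemma 3. For $\pi=1/4$ we have $L=1$, so the family may be arbitrary.

*Step 1: two subpopulations.* Let $\alpha=\frac12(2/3)^L$. Since $\pi\le2^{-L-1}$, we have $\pi<\alpha<1/2$ and $\pi p\le\alpha\le p/2$. Define

$$
p_1=\frac{\alpha-\pi p}{\alpha-\pi},\qquad
p_0=\frac{p/2-\alpha}{1/2-\alpha},\qquad
\mu=\frac{\alpha-\pi}{1/2-\pi}\in(0,1).
$$

Both $p_0$ and $p_1$ are probability densities, and $p_1-p_0$ is a constant multiple of $p-1$. Direct computation gives

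$$
\mu p_1+(1-\mu)p_0=p,\qquad\tfrac12\mu p_1+\pi(1-\mu)p_0=\alpha . \tag{8}
$$

So if the two subpopulations are complete with probabilities $1/2$ and $\pi$, the complete cases look uniform.

*Step 2: membership becomes a function of $X_{S_0}$.* Let $\zeta$ be the fractional part of $\sum_{j\in S_0}|2u_j-1|$. For a set $A\subset[0,1)$ of measure $\mu$, write $\mathbf 1_A$ for $\mathbf 1_{\zeta\in A}$, and define

$$
p_A=\mathbf 1_Ap_1+(1-\mathbf 1_A)p_0=p+(\mathbf 1_A-\mu)(p_1-p_0).
$$

We claim that $p_A$ has the marginals (7). In particular, it is then a probability density.

By (6), $p_1-p_0$ is a sum of terms $a(k,\sigma)\prod_{j\in U}b_j$ with $|U|\ge s$ and $U\ne S_0$. Fix a set $S$ of size $s$. Multiply one such term by $\mathbf 1_A-\mu$, and integrate over the variables outside $S$. There are two cases.

- If there is $j\in U\setminus S$, the reflection $u_j\mapsto1-u_j$ changes the sign of $b_j$ and preserves $\zeta$. The integral is zero.
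- Otherwise $U=S\ne S_0$, so there is $j\in S_0\setminus S$. As $u_j$ varies, $\zeta$ is uniform and the other factors are fixed. The integral is again zero.

This proves the claim. Now use the mechanism

$$
q_S=\frac1{2J}\quad(S\in\mathcal G),\qquad
q_{S_0}=\big(\tfrac12-\pi\big)(1-\mathbf 1_A),\qquad
q_{[d]}=\tfrac12\mathbf 1_A+\pi(1-\mathbf 1_A).
$$

These functions sum to one, each depends only on the variables of its own pattern, and $q_{[d]}\ge\pi$. So every pair $(\omega,A)$ defines a problem in class (b), and in that problem $\mathcal E\ge\mathcal L_\omega$.

Let $R_{\omega,A}$ be the law of an observed row. Let $R_\omega$ be obtained from it by replacing $\mathbf 1_A$ with $\mu$. By (8), their densities are as follows.

| Pattern | $R_{\omega,A}$ | $R_\omega$ |
|---|---|---|
| $S\in\mathcal G$ | $(1+\sigma\theta_S)/(2J)$ | $(1+\sigma\theta_S)/(2J)$ |
| $S_0$ | $(\frac12-\pi)(1-\mathbf 1_A)$ | $\frac12-\alpha$ |
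| $[d]$ | $\frac12\mathbf 1_Ap_1+\pi(1-\mathbf 1_A)p_0$ | $\alpha$ |

The laws $R_\omega$ satisfy the hypotheses of Lemma 2, because they do not depend on $\omega$ outside $\mathcal G$.

*Step 3: a random set $A$.* Cut $[0,1)$ into $G$ equal intervals. In each one, independently, choose a subinterval of relative length $\mu$ with a uniform starting point, wrapping around if needed. Let $A$ be their union. It has measure $\mu$. At points in distinct intervals, the indicators of $A$ are independent with mean $\mu$.

Consider $n$ observed rows. Let $E$ be the event that the rows of patterns $S_0$ and $[d]$ have their values of $\zeta$ in distinct intervals. The density of each row is affine in its own indicator. So on $E$, the density of $R_{\omega,A}^{\otimes n}$, averaged over $A$, equals that of $R_\omega^{\otimes n}$.

Under $R_\omega^{\otimes n}$, these values of $\zeta$ are independent and uniform. Hence $E$ has probability at least $1-n^2/G$. Since $0\le\mathcal L_\omega\le1$,

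$$
\sup_A\mathbb E_{\omega,A}\,\mathcal E(\hat f)\ge\mathbb E_\omega\mathcal L_\omega(\hat f)-n^2/G .
$$

Let $G\to\infty$ and apply Lemma 2. We obtain $n^\star(\varepsilon)\ge cJN_\varepsilon$, and $J$ is of order $K\wedge(\log(1/\pi)/\varepsilon)$. ∎

*The claim on inference in Section 4.4.* Run the same construction with $\mathcal G=\{S\}$ and a fixed $\delta$, but give the probability $1/2$ of pattern $S$ to $S_0$ instead. Then $R_\omega$ does not depend on $\omega$, while $f_S=(1+\theta_S)/2$ does. By Step 3, the worst-case $L^2(P)$ risk for $f_S$ stays bounded away from zero at every sample size.

### B.5 Proof of Proposition 1

Choose $c$ so that $\varepsilon\le c\tau^2$ implies $\delta\le\tau$ and $\varepsilon\le\varepsilon_0$. Take $\mathcal G=\mathcal S$, draw the pattern uniformly from $\mathcal S$, and use the density

$$
p=1-\tau+\tau\prod_{S\in\mathcal S}\big(1+\sigma\theta_S/\tau\big).
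$$

The sets are disjoint, so $p$ has the marginals (7).

Given $(X_S,Y)$, the missing entries have density at least $(1-\tau)/(1+\delta)\ge1-2\tau$. The uniform imputer is therefore within total variation distance $2\tau$ on every row.

Since $\int b=\int ub(u)\,du=0$, each $\theta_{S'}$ is orthogonal to all affine functions of $x_{S'}$. So every missing entry has conditional mean $1/2$.

Neither piece of side information depends on $\omega$, and Lemma 2 applies with $J=K$ and $\lambda=1$. ∎
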